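# The Excitation Level of Randomly Initialized Neural Networks on Periodic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification of the output weights in neural adaptive control depends on the *excitation level*, the smallest eigenvalue of the Gram matrix of the hidden layer along the trajectory. For step and ReLU networks, existing results give conditions under which this level is positive. This paper determines its size when $R$ neurons are randomly initialized and the trajectory is a simple periodic orbit in dimension $n\ge2$. For the step neurons that switch on the orbit, the level has the exact order $\log\log R/(R\log^2R)$, with probability tending to one. Random placement is therefore within a logarithmic factor of the best placement, although it loses a factor $R$ for a scalar state. For ReLU neurons driven by one sinusoid, the level is $R^{-4}$ up to logarithms. We apply the step result to obtain global exponential convergence of the parameter estimates to a compact set in a version of approximate model reference adaptive control.

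## I. Introduction

Neural adaptive controllers commonly fix a hidden layer and learn the output weights online. Random sampling of that layer gives a constructive design with approximation guarantees [1]–[3]. In [1], Lekang and Lamperski use random networks, including step and ReLU networks, for approximate Model Reference Adaptive Control (MRAC). They close by asking for an approximate form of persistency of excitation, in which the estimates converge to a compact set, and by suggesting that the step has advantages over the ReLU.

Both points lead to a quantitative question: *how strongly does one periodic orbit excite a randomly initialized network?* A linear regressor requires a number of reference frequencies proportional to the number of parameters [4]. We ask what happens when the reference stays fixed and the network grows.

The closest earlier work is [5], where the same authors give geometric conditions for persistency of excitation with step and ReLU features. In [6] and [7], excitation is established for radial basis functions with separated centers, and [7] treats the centers near a periodic orbit. In [8], the authors study Gram spectra of shallow networks on full-dimensional domains, and [9] bounds the smallest eigenvalue of a related kernel matrix through the separation of points on a sphere. To our knowledge, the level of a random network on an orbit has not been determined. Separation alone does not determine it. The shortest time between two switches is of order $R^{-2}$, and the bound obtained from it is too small by nearly a factor $R$.

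Our main contribution is the exact order of the level for step activations. We also find the exponent for ReLU activations on elliptical orbits, and give an application to MRAC. The level is set by rare configurations in a sparse random graph. This mechanism is familiar from Lifshitz tails [10], and our construction borrows the idea of spreading a flow over a tree from electrical networks [11].

Section II fixes notation and Section III describes the setting. Sections IV and V treat step and ReLU activations. Section VI contains the application, and Section VII concludes.

## II. Notation

Time is scaled so that the period is one. We write $\mathbb T=\mathbb R/\mathbb Z$, with distance $d(s,t)$. The Euclidean norm is $\|\cdot\|$, the $L_2(J)$ norm is $\|\cdot\|_J$, and the length of an interval is $|J|$. Time arguments may appear as subscripts. We set

$$\Lambda_R:=\frac{\log^2R}{\log\log R}.$$

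An event holds *with high probability* (w.h.p.) if its probability tends to one as $R\to\infty$. Positive constants $c,C$ may change between lines. They may depend on the orbit and the sampling law, but never on $R$.

## III. Background on Excitation with Neural Networks

Let $x^r_t\in\mathbb R^n$ be a periodic reference state, and put $X_t=[(x_t^r)^\top\ 1]^\top$.

**Assumption 1.** *We have $n\ge2$. The map $x^r:\mathbb T\to\mathbb R^n$ is $C^2$ and injective, and its derivative never vanishes. Each hyperplane not containing the orbit meets it in at most $\kappa$ points, for some finite $\kappa$.*

The last condition is automatic for trigonometric polynomials. The whole assumption holds for the steady response of a stable, controllable, single-input model $(A_r,B_r)$ to one sinusoid. That response is a nondegenerate ellipse. Otherwise $(i\omega I-A_r)^{-1}B_r$ would be a complex multiple of a real vector, making $B_r$ an eigenvector of $A_r$.

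**Assumption 2.** *The parameters $\gamma_j=[w_j^\top\ b_j]^\top$, $j=1,\dots,R$, are iid with a bounded, compactly supported density $p$. This density has a positive lower bound on some shell $r_1<\|\gamma\|<r_2$.*

Let $g_j(t)=\gamma_j^\top X_t$, and call its zeros the *knots* of neuron $j$. A neuron is *active* if it has a knot. Almost surely all zeros are simple and all knots are distinct, so each active neuron has between $2$ and $\kappa$ knots. The knots of all neurons divide $\mathbb T$ into *gaps*.

The activation $\sigma$ is the unit step $\mathbb I(y>0)$ or the ReLU $\max\{y,0\}$. Inactive neurons are affine functions of the state along the orbit, and together span a space of bounded dimension. As in the partial excitation results of [7], we discard them. Let $\Psi_t$ be the vector of the active outputs $\sigma(g_j(t))$. Its *excitation level* is

$$\alpha_R:=\lambda_{\min}\Big(\int_0^1\Psi_t\Psi_t^\top dt\Big)=\min_{\theta\ne0}\frac{\|\theta^\top\Psi\|_{\mathbb T}^2}{\|\theta\|^2}.\tag{1}$$

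This quantity measures exactly how well parameters can be identified. If $\|f(x^r)-\Theta^\top\Psi\|_{\mathbb T}\le\varepsilon$, then least squares recovers $\Theta$ to within $\varepsilon/\sqrt{\alpha_R}$. No estimator that sees $f$ only on the orbit can guarantee less, since $f=0$ is consistent with both signs of a minimizer of (1) having that length.

For comparison, *any* $N\ge2$ active step neurons have level $O(1/N)$. To see this, project onto the functions that are constant on $M=\lfloor N/2\rfloor$ equal intervals. Each neuron has squared projection error at most $\kappa/M$. The coefficient vectors with zero projection form a subspace of dimension at least $N/2$, on which the Gram form has trace at most $N\kappa/M$. Hence the level is at most $2\kappa/M$.

## IV. Step Activations

For step activations, $F=\theta^\top\Psi$ takes a constant value $F_J$ on each gap $J$, and jumps by $\pm\theta_j$ at each knot of neuron $j$. A jump can be hidden by a nearby jump of another neuron. However, that neuron has a second knot, whose jump must be hidden in turn. We record these dependencies in a graph.

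### A. The Switching Graph

Fix a small constant $\eta>0$, and let $\mu=(\log R)^{-1/3}$. A gap is *short* if $|J|<\eta/R$ and *tight* if $|J|<\mu/R$. The *switching graph* has the active neurons as vertices. Each short gap gives an edge between the owners of its endpoints, with loops and multiple edges allowed. A neuron is *tight* if it lies on a tight edge.

**Lemma 1.** *For sufficiently small $\eta$, w.h.p. every component of the switching graph*

1. *has at most $\log R$ neurons,*
2. *has at most $10\log R/\log\log R$ tight neurons, and*
3. *is a tree if it contains a tight neuron.*

*Proof:* See Appendix II.

The product of the first two bounds produces $\Lambda_R$ in the following inequality.

**Lemma 2.** *On the event of Lemma 1, every step network $F=\theta^\top\Psi$ satisfies*

$$\|\theta\|^2\le C\Lambda_R\sum_J\min\{1,R|J|\}^3F_J^2.\tag{2}$$

*Proof:* See Appendix III.

### B. Main Result

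**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\sigma$ be the step. There are constants $c,C>0$ such that, w.h.p.,*

$$c\,\frac{\log\log R}{R\log^2R}\ \le\ \alpha_R\ \le\ C\,\frac{\log\log R}{R\log^2R}.$$

*Proof:* See Appendix IV.

*Proof Sketch:* The lower bound follows from (2). For the upper bound, we find a chain of order $\log R/\log\log R$ neurons in which consecutive neurons switch almost simultaneously. Unit coefficients along the chain cancel except at its ends. We split the two remaining jumps along binary trees, and absorb the small jumps at the leaves using other neurons. The resulting function has squared norm $O(1/(R\log R))$.

**Remark 1.** The order is the same in every dimension $n\ge2$. A positive fraction of the neurons is active, so it is within a factor $O(\Lambda_R)$ of the bound in Section III for arbitrary placements. A step depends only on the direction of $\gamma_j$, so the theorem also covers centered nondegenerate Gaussian initialization.

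**Remark 2.** The result fails for the scalar orbit $x_t^r=\cos2\pi t$, where one knot determines the other. Order $R$ neurons have $w_j>0$ and a threshold in $[-1/2,1/2]$. The closest two thresholds differ by $O(R^{-2})$ in probability. Subtracting those two neurons gives $\alpha_R=O(R^{-2})$ in probability.

## V. ReLU Activations

A ReLU neuron is detected through a jump in the derivative of $F$. This jump is proportional to $|g_j'|$ at the knot, so neurons that barely cut the orbit are especially hard to identify.

**Theorem 2.** *Let $x_t^r=v_0+v_1\cos2\pi t+v_2\sin2\pi t$, with $v_1,v_2$ linearly independent. Let Assumption 2 hold, and let $\sigma$ be the ReLU. Then, w.h.p.,*

$$\frac{c}{R^4\log^5R}\ \le\ \alpha_R\ \le\ \frac{C\log^7R}{R^4}.$$

*Proof:* See Appendix V.

**Remark 3.** By Section III, a residual of size $\varepsilon$ leaves a worst-case parameter uncertainty of $\varepsilon R^{1/2+o(1)}$ for steps and $\varepsilon R^{2+o(1)}$ for ReLUs, with the same hyperplanes and the same orbit.

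## VI. Application

Consider the single-input plant and reference model

$$\dot x_t=Ax_t+B\big(u_t+f(x_t)\big),\qquad \dot x_t^r=A_rx_t^r+B_rr_t.$$

We assume that $B\ne0$, that $A_r$ is Hurwitz, and that known gains satisfy $A+BK_x^\top=A_r$ and $BK_r=B_r$. The unknown $f$ is globally Lipschitz, with a known bound $\mathcal L$ on its constant. Let $A_r^\top P+PA_r=-2I$, and define $e_t=x_t-x_t^r$ and $y_t=B^\top Pe_t$. With the step features $\Psi_t$, we use

$$u_t=K_x^\top x_t+K_rr_t-\widehat\Theta_t^\top\Psi_t-\frac{1+\mathcal L^2}{2}\,y_t,\qquad \dot{\widehat\Theta}_t=\frac1R\Psi_ty_t.\tag{3}$$

Unlike the law in [1], this one evaluates the features at the reference state and adds damping, following the desired compensation method of [12]. The update has no leakage, projection or dead zone.

**Theorem 3.** *Under Assumptions 1 and 2, the following holds w.h.p., simultaneously for all such $f$. The closed loop has a unique $1$-periodic solution $(e^\star,\widehat\Theta^\star)$. For every solution, the quantity*

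$$V_t=(e_t-e_t^\star)^\top P(e_t-e_t^\star)+R\|\widehat\Theta_t-\widehat\Theta_t^\star\|^2$$

*satisfies $V_t\le2\exp\big(-ct/(R^4\Lambda_R)\big)V_0$. Moreover, for any $\Theta$ with $\|f(x^r)-\Theta^\top\Psi\|_{\mathbb T}\le\varepsilon$ and all $s,t$,*

$$\|e^\star\|_{\mathbb T}\le\varepsilon,\qquad \|\widehat\Theta_t^\star-\widehat\Theta_s^\star\|\le\frac{C\varepsilon}{\sqrt R},\qquad \|\widehat\Theta_t^\star-\Theta\|\le C\varepsilon\sqrt{R^3\Lambda_R}.$$

*Here the constants may also depend on $A_r$, $B$ and $\mathcal L$.*

*Proof:* See Appendix VI.

The plant integrates $F$ before it reaches the tracking error. The proof therefore uses the cubic weight in (2), which accounts for the additional powers of $R$.

## VII. Conclusion and Future Directions

One simple periodic orbit excites a random step network at the level $1/(R\Lambda_R)$, which is nearly the largest possible. On an ellipse, a random ReLU network has the much smaller level $R^{-4+o(1)}$.

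We have not determined the logarithmic factors for the ReLU, or its level on general orbits, where the slopes at the knots of one neuron can differ. We also do not claim that the time constant in Theorem 3 is sharp. Extending that theorem to features evaluated at the plant state would require control of an orbit that depends on the sampled neurons.

## Appendix I: Useful Relations

### A. Knot Intensities

Let $g(t)=\gamma^\top X_t$ with $\gamma\sim p$. By Sard's theorem, for each $w$ almost every $b$ gives only simple zeros. By the area (Kac–Rice) formula, the intensities of zeros and of ordered pairs of distinct zeros are

$$\rho_1(t)=\int_{\gamma\perp X_t}\frac{|g'(t)|}{\|X_t\|}\,p(\gamma)\,d\gamma,\qquad \rho_2(s,t)=\int_{\gamma\perp X_s,X_t}\frac{|g'(s)g'(t)|}{\|X_s\wedge X_t\|}\,p(\gamma)\,d\gamma.$$

Here $d\gamma$ is Lebesgue measure on the indicated subspace. Assumption 1 gives $\|X_s\wedge X_t\|\ge\|x_s^r-x_t^r\|\ge c\,d(s,t)$. If $g(s)=g(t)=0$, Rolle's theorem gives $|g'(s)|,|g'(t)|\le Cd(s,t)$. Therefore

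$$\rho_1(t)\le C,\qquad \rho_2(s,t)\le Cd(s,t).\tag{4}$$

The vectors $X_t$ and $\dot X_t$ are linearly independent, uniformly in $t$. Restricting the first integral to the slab $|g'(t)|\le\tau$ thus gives

$$\mathbb P\big[g\text{ has a zero with }|g'|\le\tau\big]\le C\tau^2.\tag{5}$$

### B. Neurons with Two Knots

Choose $t_0$ maximizing $\|x_t^r\|$, and set $w_0=x^r_{t_0}$ and $b_0=-\|w_0\|^2$. Then

$$w_0^\top x_t^r+b_0\le-\tfrac12\|x_t^r-w_0\|^2\le-c\,d(t,t_0)^2,$$

with equality at $t_0$. Scale this parameter into the shell of Assumption 2. For all nearby parameters, $g$ is strictly concave on a fixed small arc $I$ around $t_0$, and negative outside $I$.

A slight increase of the bias produces exactly two zeros $u<v$. Their gradients in $\gamma$ are $-X_u/g'(u)$ and $-X_v/g'(v)$, which are linearly independent. Hence $\gamma\mapsto(u,v)$ is locally a submersion. The image of $p$ therefore dominates a multiple of Lebesgue measure on some $I_1\times I_2$, where $I_1,I_2\subset I$ are disjoint intervals.

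By thinning, we may declare each neuron *good* independently with a fixed probability $\beta>0$, so that good step neurons equal $\mathbb I_{(u,v)}$ with $(u,v)$ uniform on $I_1\times I_2$.

### C. Two Sampling Bounds

*Matrix Chernoff bound* [13]. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$, with $\mathbb EY\succeq\lambda I$. Then

$$\mathbb P[\lambda_{\min}(Y)\le\lambda/2]\le k\,e^{-\lambda/(8b)}.\tag{6}$$

*Random feature bound* [14, Proposition 1]. Let $\varphi$ be a bounded random element of $L_2(\mathbb T)$, and let $\Sigma=\mathbb E[\varphi\otimes\varphi]$. For $\lambda>0$, put $d_\lambda=\sup_\varphi\langle\varphi,(\Sigma+\lambda I)^{-1}\varphi\rangle$. Let $\mathcal V$ be the span of $N\ge5d_\lambda\log(16d_\lambda/\nu)$ independent copies. With probability at least $1-\nu$, every $S$ in the range of $\Sigma^{1/2}$ satisfies

$$\operatorname{dist}(S,\mathcal V)^2\le4\lambda\|\Sigma^{-1/2}S\|_{\mathbb T}^2.\tag{7}$$

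## Appendix II: Proof of Lemma 1

Condition on all neurons except $j$. By (4), there is a constant $C_1$ with the following properties.

- (a) Neuron $j$ has a knot within $\delta$ of a knot of a given other neuron with probability at most $C_1\delta$.
- (b) It has two distinct knots, within $\delta$ and $\delta'$ of knots of two given other neurons, with probability at most $C_1^2\delta\delta'$. The two given neurons may coincide.

Choose $\eta$ with $eC_1\eta\le1/4$ and $\kappa\eta<1$. The second condition prevents the short gaps from covering $\mathbb T$. By (4), a loop occurs with probability at most $CR(\eta/R)^2\to0$. We exclude that event.

*Part 1.* There are $\binom Rk k^{k-2}\le(eR)^k/k^2$ labelled trees on $k$ neurons. Removing leaves one at a time and using (a), the expected number present is at most

$$(eR)^k(C_1\eta/R)^{k-1}\le eR\,4^{-(k-1)}.$$

This tends to zero for $k=\lceil\log R\rceil$.

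*Part 2.* There are at most $2^{k-1}$ ways to designate $q$ edges of a tree as tight, and each designated edge contributes a further factor $\mu/\eta$. Summing over $k$, the expected number of trees with at least $q$ tight edges is at most $2eR(\mu/\eta)^q$. For $q=\lceil4\log R/\log\log R\rceil$, this is $R^{-1/3+o(1)}$.

A component with $T$ tight neurons contains a forest of at least $T/2$ tight edges, which extends to a spanning tree. Hence $T<2q$ in every component, w.h.p.

*Part 3.* Suppose a component has a tight edge and is not a tree. Take a spanning tree containing that edge, and add one more edge. The result has $k$ vertices, $k$ edges and one cycle.

Some neuron $j_*$ on the cycle meets its two cycle edges at distinct knots. Otherwise the gaps of the cycle would join end to end and cover $\mathbb T$.

There are at most $k^2(eR)^k$ choices of the labelled graph, the tight edge and $j_*$. Integrate out the vertices off the cycle using (a), then $j_*$ using (b), and then the remaining path using (a). Each choice has probability at most $(C_1\eta/R)^k\mu/\eta$. The total probability is at most $(\mu/\eta)\sum_kk^24^{-k}\to0$. $\blacksquare$

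## Appendix III: Proof of Lemma 2

If neuron $j$ is not tight, choose one of its knots. The adjacent gaps $J_\pm$ have length at least $\mu/R$, and $|\theta_j|=|F_{J_+}-F_{J_-}|$. Each gap is used at most twice, so

$$\sum_{j\text{ not tight}}\theta_j^2\le4\sum_{|J|\ge\mu/R}F_J^2.\tag{8}$$

Call a maximal run of knots connected by short gaps a *cluster*, allowing single knots. Let $d_Q$ be the total jump of $F$ across a cluster $Q$. The gaps on either side of $Q$ are not short, so

$$\sum_Qd_Q^2\le4\sum_{|J|\ge\eta/R}F_J^2.\tag{9}$$

Consider a component containing a tight neuron $j$. Form the connected bipartite graph of its neurons and clusters, with one edge for each knot. The number of knots minus the number of clusters equals the number of short gaps. Thus this graph has the same difference between edges and vertices as the component, and so it is also a tree.

Root this tree at $j$. Every neuron $i$ has at least two knots, and therefore has a child cluster $Q$. Since $d_Q$ is a signed sum of the coefficients adjacent to $Q$,

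$$|\theta_i|\le|d_Q|+\sum_{i'\text{ child of }Q}|\theta_{i'}|.\tag{10}$$

Induction from the leaves bounds $|\theta_j|$ by the sum of $|d_Q|$ over the component, which has at most $\kappa\log R$ clusters. Applying Cauchy–Schwarz and Part 2 of Lemma 1, and summing over components, gives

$$\sum_{j\text{ tight}}\theta_j^2\le10\kappa\Lambda_R\sum_Qd_Q^2.\tag{11}$$

Since $\mu^{-3}=\log R\le\Lambda_R$, inequalities (8), (9) and (11) imply (2). $\blacksquare$

## Appendix IV: Proof of Theorem 1

The lower bound follows from (2) and $\min\{1,R|J|\}^3\le R|J|$.

For the upper bound, we use only the good neurons of Appendix I-B. Let $N=\lfloor\beta R/4\rfloor$. There are at least $3N$ good neurons w.h.p. We may therefore couple them to contain, w.h.p., a Poisson process $\Pi$ on $I_1\times I_2$ of mean size $N$ and an independent *reserve* of $N$ uniform points.

Rescale $I_1$ and $I_2$ to unit length, which only overestimates the integrals below. Put $\Delta=\log^3R/N$.

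*Step 1: Queries.* We explore $\Pi$ while keeping a set of *marked* points in $I_1\cup I_2$. Marked points in the same interval stay more than $2\Delta$ apart, and each is queried at most once. Their total number will be $O(\sqrt R\log^4R)$.

To make a query of width $\delta\le\Delta$ at a marked point $y$, choose a window $W\ni y$ of length $\delta$ in its interval. In the opposite interval, let $U_1$ and $U_2$ consist of the points in the first and last thirds that are more than $2\Delta$ from every marked point. Both have measure at least $1/4$ for large $R$.

Inspect the two regions of neurons having one knot in $W$ and the other in $U_i$. The query succeeds if both are nonempty. In that case, select one neuron from each and mark their far knots.

These regions have not been inspected before. Indeed, $W$ is disjoint from earlier windows in its own interval, and each $U_i$ avoids earlier windows in the opposite interval. By the independence property of the Poisson process, the success probability given the past is at least

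$$\big(1-e^{-N\delta/4}\big)^2.\tag{12}$$

*Step 2: One trial.* For a constant $a>0$ chosen below, let

$$m=a\log R,\qquad L=\lfloor m/\log\log R\rfloor,\qquad \log^4R\le2^D<2\log^4R,$$

where $D$ is an integer. Define $z_l=2^l/m$ and $\omega_l=\min\{z_l^2,\sqrt{z_l}\}$. A trial consists of three stages and stops at its first failed query.

1. Mark a new point and query it with width $\delta_0=1/(N\log^2R)$. Give the two selected neurons coefficients $+1$ and $-1$. Their far knots carry opposite unit jumps.
2. From each of these knots, make $L$ successive queries of width $\delta_0$. Each time, use one selected neuron to cancel the current jump inside the window, and give the other coefficient zero. This moves the jump to a new far knot.
3. For $l=0,\dots,D-1$, query each of the $2^{l+1}$ current knots with width $\omega_l/N$. Let each selected neuron cancel half of the jump $\pm2^{-l}$. Each new far knot then carries half of that jump.

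By (12), the negative logarithm of the conditional success probability of a trial is at most

$$2(2L+1)\log(8\log^2R)+4m\sum_lz_l\,\big|\log(1-e^{-\omega_l/4})\big|\le C_2m.$$

The constant $C_2$ is absolute. This is because $z_l$ is geometric, and the summand is $O(z\log(2/z))$ for $z\le1$ and $O(ze^{-\sqrt z/4})$ for $z\ge1$.

Take $a=1/(4C_2)$. Each trial then succeeds with conditional probability at least $R^{-1/4}$, so one of $\lceil\sqrt R\rceil$ trials succeeds w.h.p. Keep only its neurons. At least $2L$ of them have coefficient $\pm1$.

*Step 3: The windows.* The jumps assigned to each window sum to zero. They define a step function supported in that window and bounded by $1$ in the first two stages, or by $2^{-l}$ in generation $l$. The windows are disjoint, so the sum $F_1$ of these functions satisfies

$$\|F_1\|_{\mathbb T}^2\le\frac{2L+1}{N\log^2R}+\frac2{Nm}\sum_l\min\{z_l,z_l^{-1/2}\}\le\frac C{R\log R}.\tag{13}$$

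The unassigned jumps lie at the $2^{D+1}$ leaves. They have size $2^{-D}$ and sum to zero.

*Step 4: The leaves.* Divide each of $I_1,I_2$ into $M=\lfloor N/\log^2R\rfloor$ equal bins. Distinct leaves lie in distinct bins. The vector $\zeta\in\mathbb R^{2M}$ of leaf jumps therefore has zero sum and $\|\zeta\|^2=2^{1-D}$.

Each reserve neuron has a jump vector $\chi_j$, with entry $+1$ in a uniform bin of $I_1$ and $-1$ in an independent uniform bin of $I_2$. If $\xi\in\mathbb R^{2M}$ has zero sum, the means $\bar\xi_1,\bar\xi_2$ of its two halves are opposite. Hence

$$\mathbb E(\chi_j^\top\xi)^2=\|\xi\|^2/M-2\bar\xi_1\bar\xi_2\ge\|\xi\|^2/M.$$

By (6), w.h.p. $\sum_j\chi_j\chi_j^\top\succeq\frac N{2M}I$ on the zero-sum subspace. So there are reserve coefficients $\theta'$ with

$$\sum_j\theta_j'\chi_j=-\zeta,\qquad \|\theta'\|^2\le\frac{2M}N\|\zeta\|^2.$$

By the scalar Chernoff bound, w.h.p. each bin contains at most $2N/M$ reserve knots.

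The leaf and reserve jumps now sum to zero in each bin. They define a step function supported in that bin and bounded by the sum of their absolute values. By Cauchy–Schwarz, the sum $F_2$ of these functions satisfies

$$\|F_2\|_{\mathbb T}^2\le\frac1M\Big(2\|\zeta\|^2+\frac{8N}M\|\theta'\|^2\Big)\le\frac{18\|\zeta\|^2}M\le\frac C{R\log^2R}.\tag{14}$$

The constructed network and $F_1+F_2$ have the same jumps, and both vanish outside $I$. They therefore agree almost everywhere. Its coefficients have squared norm at least $2L$, so (1), (13) and (14) give

$$\alpha_R\le\frac C{LR\log R}\le\frac C{R\Lambda_R}.\qquad\blacksquare$$

## Appendix V: Proof of Theorem 2

Here every $g_j$ belongs to $\mathcal T=\operatorname{span}\{1,\cos2\pi t,\sin2\pi t\}$. An active neuron has two knots, at which $|g_j'|$ takes the same value $s_j$.

*Lower bound.* By (5), w.h.p. $s_j^2\ge1/(R\log R)$ for every active neuron. We also assume the event of Lemma 1.

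If $q\in\mathcal T$, $|J|\ge\delta$, and $t$ is within $k\delta$ of $J$ with $k\ge1$, then

$$|q'(t)|\le Ck\,\delta^{-3/2}\|q\|_J.\tag{15}$$

To verify this, take the subinterval of $J$ of length $\delta$ nearest to $t$. After rescaling it to unit length, $\mathcal T$ converges to the quadratic polynomials as $\delta\to0$. Equivalence of norms therefore gives $|q'|+\delta|q''|\le C\delta^{-3/2}\|q\|_J$ there, uniformly in $\delta$. Now use $q'(t_0+\tau)=q'(t_0)\cos2\pi\tau+q''(t_0)\sin(2\pi\tau)/(2\pi)$.

On each gap $J$, the network $F=\theta^\top\Psi$ equals some $q_J\in\mathcal T$. At either knot of neuron $j$, its derivative jumps by $s_j\theta_j$. Applying (15) with $\delta=\mu/R$ gives

$$\sum_{j\text{ not tight}}s_j^2\theta_j^2\le CR^3\log R\,\|F\|_{\mathbb T}^2.$$

For a cluster $Q$ with flanking gaps $J_\pm$, choose $t_Q\in Q$ and set $d_Q=(q_{J_+}-q_{J_-})'(t_Q)$. Clusters have length $O(\log R/R)$, so (15) gives

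$$\sum_Qd_Q^2\le CR^3\log^2R\,\|F\|_{\mathbb T}^2.$$

A knot $t\in Q$ of neuron $j$ contributes

$$\operatorname{sign}(g_j'(t))\,g_j'(t_Q)\,\theta_j=\big(1+O(R^{-1/3})\big)s_j\theta_j$$

to $d_Q$, since $|g_j''|\le C$ and $s_j\ge(R\log R)^{-1/2}$. Thus (10) holds for the variables $s_j\theta_j$, up to a factor $1+O(R^{-1/3})$. These factors multiply to at most $2$ over $\log R$ generations. The argument for (11) then yields

$$\sum_js_j^2\theta_j^2\le CR^3\log^4R\,\|F\|_{\mathbb T}^2.$$

The bound on $s_j^2$ completes this direction.

*Upper bound.* An active neuron is a bounded positive multiple of

$$\varphi_{z,\tau}(t)=\max\{\cos2\pi(t-\tau)-z,\,0\},\qquad |z|<1.$$

The law of the direction of $\gamma$ dominates a multiple of that of a standard Gaussian. The map from $\gamma$ to the three coefficients of $g$ is linear and onto. Consequently $(z,\tau)$ has density bounded below on $(-1,1)\times\mathbb T$.

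By thinning, w.h.p. there is a reserve of at least $cR$ neurons with $(z,\tau)$ iid uniform on $[-\frac12,\frac12]\times\mathbb T$. The corresponding operator $\Sigma$ is a Fourier multiplier with symbol $\Sigma_k=\mathbb E|\widehat\varphi_{z,0}(k)|^2$. Writing $z=\cos2\pi h$ with $0<h<1/2$ and integrating by parts gives, for $k\ne0$,

$$-(2\pi k)^2\widehat\varphi_{z,0}(k)=4\pi\sin(2\pi h)\cos(2\pi kh)+O(1/|k|).$$

Also, no $\Sigma_k$ vanishes, because $\partial_z\widehat\varphi_{z,0}(k)=-\widehat{\mathbb I}_{(-h,h)}(k)$ is not identically zero. It follows that

$$\Sigma_k\ge c(1+k^2)^{-2},\qquad |\widehat\varphi_{z,\tau}(k)|^2\le C(1+k^2)^{-2}.$$

Take $M=\lfloor R/\log^2R\rfloor$ and $\lambda=M^{-4}$. These estimates give $d_\lambda\le CM$, so (7) applies to the span $\mathcal V$ of the reserve with $\nu=1/R$.

W.h.p. some neuron $\psi$ has $1-\log R/R<z<1$. It is outside the reserve, and its slope $s$ satisfies $s^2\le C\log R/R$. Since $\psi$ is concave on its support, the measure $\psi''$ has total variation $4s$. Hence $|\widehat\psi(k)|\le Cs/(1+k^2)$. Its Fourier truncation $S$ to $|k|\le M$ satisfies

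$$\|\psi-S\|_{\mathbb T}^2\le Cs^2M^{-3},\qquad \|\Sigma^{-1/2}S\|_{\mathbb T}^2\le Cs^2M.$$

Giving $\psi$ coefficient one in (1) and applying (7), we obtain

$$\alpha_R\le\operatorname{dist}(\psi,\mathcal V)^2\le Cs^2M^{-3}\le CR^{-4}\log^7R.\qquad\blacksquare$$

## Appendix VI: Proof of Theorem 3

Assume the event of Lemma 1, which does not depend on $f$. The closed loop is globally Lipschitz in $(e,\widehat\Theta)$, and is periodic and piecewise continuous in time. Its solutions therefore exist globally and are unique.

Set $\vartheta=\widehat\Theta-\Theta$ and $\epsilon=f(x^r)-\Theta^\top\Psi$. Then (3) gives

$$\dot e=A_re+B\Big(-\vartheta^\top\Psi+\epsilon+\xi-\frac{1+\mathcal L^2}2\,y\Big),\qquad \dot\vartheta=\frac1R\Psi y,\tag{16}$$

where $|\xi|\le\mathcal L\|e\|$. The difference of any two solutions also satisfies (16), with $\epsilon=0$. In either case, $V=e^\top Pe+R\|\vartheta\|^2$ obeys

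$$\dot V=-2\|e\|^2+2y(\epsilon+\xi)-(1+\mathcal L^2)y^2\le-\|e\|^2+\epsilon^2.\tag{17}$$

Let $E^2=\int_0^1\|e_t\|^2dt$. Since $\|\Psi_t\|^2\le R$,

$$\|\vartheta_t-\vartheta_0\|\le CE/\sqrt R,\qquad 0\le t\le1.\tag{18}$$

Thus $F=\vartheta_0^\top\Psi$ differs from $\vartheta_t^\top\Psi_t$ by at most $CE$. Integrating the $B$ component of (16) shows that

$$H(t):=\frac{B^\top e_0}{\|B\|^2}-\int_0^tF(s)\,ds\qquad\text{satisfies}\qquad \|H\|_{[0,1]}\le C\big(E+\|\epsilon\|_{\mathbb T}\big).$$

Each gap $J$ contains an interval of $[0,1]$ of length at least $|J|/2$. On that interval $H$ is affine with slope $-F_J$, so its squared integral is at least $|J|^3F_J^2/96$. Lemma 2 now gives

$$\|\vartheta_0\|^2\le CR^3\Lambda_R\big(E^2+\|\epsilon\|_{\mathbb T}^2\big).\tag{19}$$

For the difference of two solutions, $V$ is nonincreasing. By (17)–(19),

$$V_1\le\int_0^1V_t\,dt\le CR^4\Lambda_RE^2\le CR^4\Lambda_R(V_0-V_1).$$

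Hence $V_1\le\big(1-c/(R^4\Lambda_R)\big)V_0$, and the period map is a contraction in the norm $\sqrt V$. Its unique fixed point gives the periodic solution. Iteration, together with the monotonicity of $V$, gives the stated rate.

Finally, apply (17) to $(e^\star,\widehat\Theta^\star-\Theta)$. Periodicity gives $V_1=V_0$, and so $E\le\varepsilon$. The two parameter bounds follow from (18) and (19). $\blacksquare$
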